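# Oblivious Column Sampling: Sharp Limits of Population Independence and the Optimality of Spatial Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial Random Sampling (SRS) was introduced to sample from data clusters with probabilities that do not depend on their populations. It is *oblivious*: it returns the top column under a ranking chosen without looking at the data. This paper determines how much population imbalance any oblivious sampler can correct when the clusters are random $d$-dimensional subspaces. A single explicit index governs all population sizes. When it is small, SRS is balanced. When it is large, every oblivious sampler misses the smaller cluster. In particular, if the ambient dimension is at least $2d$, population independence requires $d^{d/4}e^{O(d)}$ points per cluster, and SRS attains this threshold. The proof rests on a concentration inequality for random subspace sections of arbitrary subsets of the sphere, which holds however small the subset is.

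## I. Introduction

Large data sets are often analyzed through a small sketch of their columns, and a cluster that is absent from the sketch is lost to all later processing. Random Index Sampling (RIS) draws columns uniformly, so it tends to miss small clusters. Rahmani and Atia [1] proposed SRS as a remedy. It draws a Gaussian vector $\boldsymbol\phi$ and returns the normalized column maximizing $|\boldsymbol\phi^T\mathbf x|$. For a union of subspaces, their Lemma 5 states that once the smallest cluster exceeds some size, it receives nearly its fair share whatever the other populations are. That size is not quantified, and it is left open whether a different random ranking would do better.

Column sampling methods fall into two groups. Adaptive methods examine the data first. They include leverage score sampling [2], volume sampling [3], and exemplar selection [4], which represents every cluster when the subspaces are independent. Oblivious methods fix a random ranking in advance, so they run in one pass and their outputs can be merged across machines. This group contains RIS, SRS and min-wise hashing [5]. Related hashing methods handle near-duplicate points [6].

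This paper shows that SRS is optimal within the second group, up to constants in an explicit imbalance index. The difficulty is that a ranking may be arbitrarily irregular, so we must control how a random subspace intersects an arbitrary subset of the sphere. The closest earlier work is that of Raz [7] and of Klartag and Regev [8]. The latter show that a random hyperplane of $\mathbb R^d$ nearly preserves the measure of any set of measure $e^{-o(d)}$. Their estimate, like the forbidden-angle theorem of Frankl and Rödl [9], gives no information below measure $e^{-Cd}$. The sampling threshold lies at measure about $d^{-d/4}$, and we prove a section inequality that reaches down to $(C/d)^{d/2}$.

For notation, $N_1$ is the ambient dimension, $N_2$ is the number of columns, and $\sigma$ is the uniform probability measure on a unit sphere. For a Borel function $a$ on the sphere and a subspace $V$, $a(V)$ is the average of $a$ over the unit sphere of $V$. We write $\|\cdot\|_q$ for the $L^q$ norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

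## II. Main Results

### A. Oblivious column sampling

**Definition 1.** An *oblivious sampler* is a random measurable strict total order on $\mathbb S^{N_1-1}\times[0,1]$, independent of the data. Each column is paired with an independent uniform seed in $[0,1]$, and the top column is returned. The law of the order may depend on all dimensions and populations.

RIS orders by the seed, and SRS orders by $|\boldsymbol\phi^T\mathbf x|$. Any rule that keeps one of two columns, and is commutative and associative so that partial results can be merged, defines a total order.

We use the data model of [1], which is also the fully random model of [10].

**Assumption 1.** The subspaces $V_1,\dots,V_s\subset\mathbb R^{N_1}$ are independent, uniformly random and $d$-dimensional, where $s\ge2$, $d\ge2$ and $N_1\ge d+2$. Cluster $i$ consists of $n_i$ independent uniform unit vectors in $V_i$.

The subspaces may be linearly dependent. Let $p_i$ be the probability, over both the data and the sampler, that the returned column belongs to cluster $i$.

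### B. Sample complexity analysis

**Definition 2.** Set
$$\kappa=\min(d,N_1-d),\qquad \omega=\frac{\sqrt\kappa}{d},\qquad y(n)=d\,(1-n^{-2/d}).$$
The *imbalance index* of two populations $n\le n'$ is
$$\Delta(n,n')=\frac{y(n')-y(n)}{1+\omega\,y(n')}.$$

Note that $1/d\le\omega\le d^{-1/2}$, with $\omega=d^{-1/2}$ when $N_1\ge 2d$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) For every oblivious sampler and all $i,j$ with $n_i\le n_j$,*
$$p_i\le C\exp\big(-c\,\Delta(n_i,n_j)^{2/9}\big).$$

*(b) For SRS and every $i$,*
$$|p_i-1/s|\le C\,\Delta\big(\min_j n_j,\ \max_j n_j\big).$$

Thus SRS is balanced when $\Delta\to0$, and no oblivious sampler is balanced when $\Delta\to\infty$. For $N_1\ge2d$, the condition $\Delta=O(1)$ reads as follows.

| Larger population $n'$ | Tolerable imbalance |
|---|---|
| $n'\le e^{\sqrt d}$ | $n'/n=O(1)$ |
| $e^{\sqrt d}\le n'\le e^{d}$ | $\log(n'/n)=O(\log n'/\sqrt d)$ |
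| $n'\ge e^{d}$ | $n^{-2/d}-n'^{-2/d}=O(1/\sqrt d)$ |

Letting $n'$ grow identifies the size left unspecified in [1, Lemma 5].

**Corollary 2.** *Under Assumption 1, if all populations are at least $(Cs/\omega)^{d/2}$, then SRS has $p_i\ge1/(2s)$ for every $i$. Conversely, if*
$$n_i\le\Big(\frac{c}{\omega\log^{9/2}(2s)}\Big)^{d/2}$$
*and another cluster is sufficiently large, then every oblivious sampler has $p_i<1/(2s)$.*

For fixed $s$ and $N_1\ge2d$, both bounds are $d^{d/4}e^{O(d)}$. For fixed $s$ and fixed $N_1-d$, both are $d^{d/2}e^{O(d)}$.

### C. Balanced sketching

When the data size is polynomial in $d$, obliviousness rules out any gain over RIS.

**Corollary 3.** *Fix $K$ and suppose $N_2\le d^K$. Under Assumption 1, as $d\to\infty$, uniformly over all oblivious samplers,*
$$p_i\le(1+o(1))\,n_i/N_2.$$

Sampling without replacement, as in Algorithm 1 of [1], is also covered.

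**Corollary 4.** *Under Assumption 1, form a sketch in $m$ rounds, each taking the top remaining column under an oblivious order. The orders may be dependent. If $\lfloor n_j/m\rfloor\ge n_i$ for some $j\ne i$, the sketch meets cluster $i$ with probability at most*
$$Cm^2\exp\big(-c\,\Delta(n_i,\lfloor n_j/m\rfloor)^{2/9}\big).$$

For instance, let $N_1\ge2d$ and $n_i\le d^{(1/4-\epsilon)d}$. A sufficiently large second cluster then hides cluster $i$ from every such sketch of size polynomial in $d$, with probability tending to one.

**Remark 1.** If $N_1\ge sd$ and all $n_i\ge d$, the subspaces are almost surely independent, and leverage score sampling gives $p_i=1/s$ exactly. Access to the data therefore lowers the required population from $d^{d/4}e^{O(d)}$ to $d$.

### D. Random sections of the sphere

Theorem 1(a) follows from a statement about arbitrary sets. The right quantity to track is the measure of a section raised to the power $2/d$, which for a cap is roughly its squared radius.

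**Theorem 5.** *Let $a:\mathbb S^{N_1-1}\to[0,1]$ be Borel, let $V$ be a uniformly random $d$-dimensional subspace, and put*
$$Y=d\big(1-a(V)^{2/d}\big).$$
*For $0\le t\le1/\omega$,*
$$\mathbb P\big[\,|Y-\mathbb EY|\ge t\,\omega\,(1+\mathbb EY)\big]\le C\exp(-c\,t^{2/9}).$$

No lower bound on the mean of $a$ and no regularity are assumed. The main step is the following lemma.

**Lemma 6.** *There is an absolute constant $C_*$ with the following property. Let $a:\mathbb S^{d-1}\to[0,1]$ be Borel with mean $r^d$, and let $H$ be a uniformly random hyperplane through the origin. If $L\ge1$ and $C_*L^3\le r^2d$, then*
$$\mathbb P\big[a(H)<r^d\exp(-C_*L^3/r^2)\big]\le Ce^{-L}.$$

In particular, any set of measure at least $(C/d)^{d/2}$ meets 99% of all hyperplanes in positive measure. A cap of radius $c/\sqrt d$ shows that this is sharp up to the value of $C$.

### E. Discussion and conclusion

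In the model of [1], SRS corrects as much imbalance as any oblivious sampler can, up to constants in $\Delta$. That amount diminishes quickly with the subspace dimension, so balanced sketching of high-dimensional subspaces requires adaptivity. The results do not conflict with the synthetic experiments of [1], where the subspaces have dimension 2 or 4.

The exponent $2/9$ and the dependence on $s$ in Corollary 2 are not claimed to be optimal. Noise and unequal subspace dimensions are not treated.

## III. Proofs

### A. Cited results

We use four published facts.

**(F1)** [8] Let $f,g\ge0$ be bounded functions of mean one on $\mathbb S^{d-1}$, and put $\lambda=\log(2\|f\|_\infty)\log(2\|g\|_\infty)$. If $\lambda\le cd$, then $|\mathbb Ef(\mathbf x)g(\mathbf y)-1|\le C\lambda/d$ for a uniformly random orthonormal pair $(\mathbf x,\mathbf y)$.

**(F2)** (Cartan's estimate [11, Ch. I].) Let $f$ be entire with $f(0)=1$, let $M=\max_{|z|\le2eR}|f(z)|$, and let $0<\eta\le1$. Outside a family of discs whose radii sum to at most $4\eta R$, every $z$ with $|z|\le R$ satisfies
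$$\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log M.$$

**(F3)** [12] For martingale differences $\xi_i$ and $q\ge2$, $\|\sum_i\xi_i\|_q^2\le(q-1)\sum_i\|\xi_i\|_q^2$.

**(F4)** [13] A log-concave density on $\mathbb R$ with standard deviation $v$ is bounded by $1/v$.

Two further ideas are borrowed. Bounding Fourier decay through pair distances follows Kaufman [14]. Combining a one-step estimate with a martingale follows Talagrand's work on the perceptron [15].

### B. Marginals of a bounded density

The next lemma shows that a random marginal is very close to an entire function of controlled growth. Such a function cannot be tiny except on a small set.

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $\mathbf Z\in\mathbb R^k$ satisfy $\|\mathbf Z\|\le3$ and have a density bounded by $1/\mathrm{vol}(\rho\mathbb B^k)$, where $\mathbb B^k$ is the unit ball and $0<\rho\le1$. Let $\mathbf g\in\mathbb R^k$ and $\tau\in\mathbb R$ be independent standard Gaussians, and let $p_{\mathbf g}$ be the density of $\mathbf g^T\mathbf Z$ for fixed $\mathbf g$. If $L\ge1$ and $C_0L^3\le\rho^2k$, then $p_{\mathbf g}$ is almost surely continuous and*
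$$\mathbb P\big[p_{\mathbf g}(\tau)<\exp(-C_0L^3/\rho^2)\big]\le Ce^{-L}.$$

*Proof.* Let $\hat p_{\mathbf g}$ be the characteristic function of $\mathbf g^T\mathbf Z$, and let $\mathbf Z'$ be an independent copy of $\mathbf Z$. The density bound gives $\mathbb P[\|\mathbf Z-\mathbf Z'\|\le u]\le(u/\rho)^k$. Hence, with $z=\rho|\xi|$,
$$\mathbb E|\hat p_{\mathbf g}(\xi)|^2=\mathbb Ee^{-\xi^2\|\mathbf Z-\mathbf Z'\|^2/2}\le\int_0^1kv^{k-1}e^{-z^2v^2/2}\,dv\le\min\Big\{2^{-k}+e^{-z^2/8},\ \Big(\frac{k}{z^2}\Big)^{k/2}\Big\}.$$
The first bound splits the integral at $v=1/2$. The second extends it to infinity and uses $\Gamma(k/2+1)\le(k/2)^{k/2}$.

Let $1\le T\le\sqrt k$, to be chosen below. Take square roots, using the first bound for $z\le2\sqrt k$ and the second beyond. This gives
$$\mathbb E\int_{|\xi|>T/\rho}|\hat p_{\mathbf g}(\xi)|\,d\xi\le\frac C\rho e^{-T^2/16}.$$
In particular, $p_{\mathbf g}$ is almost surely continuous. Define the entire function
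$$Q(w)=\frac1{2\pi}\int_{|\xi|\le T/\rho}\hat p_{\mathbf g}(\xi)e^{-i\xi w}\,d\xi,$$
which satisfies $|Q(w)|\le(T/\rho)\,e^{(T/\rho)|\mathrm{Im}\,w|}$. By Markov's inequality, except with probability $(C/\rho)e^{-T^2/32}$,
$$\sup_{t\in\mathbb R}|p_{\mathbf g}(t)-Q(t)|\le e^{-T^2/32}.\tag{1}$$

Put $\ell=5\sqrt L$. Since $\|\mathbf Z\|\le3$, we have $\mathbb P[|\mathbf g^T\mathbf Z|>\ell]\le2e^{-L}$. So, except with probability $4e^{-L}$, the density $p_{\mathbf g}$ has mass at least $1/2$ on $[-\ell,\ell]$. Then $p_{\mathbf g}(t_0)\ge1/(4\ell)$ at some $t_0$ in that interval. If
$$e^{-T^2/32}\le1/(8\ell),\tag{2}$$
then (1) gives $|Q(t_0)|\ge1/(8\ell)$.

Apply (F2) to $Q(t_0+w)/Q(t_0)$ with $R=2\ell$ and $\eta=e^{-L}/R$. Here $\log M\le C\ell T/\rho$. Thus, for $t\in[-\ell,\ell]$ outside a set of length at most $8e^{-L}$,
$$|Q(t)|\ge\exp(-C_1L^{3/2}T/\rho),\tag{3}$$
where $C_1\ge1$ is absolute. As $\tau$ is independent of $\mathbf g$, inequality (3) holds at $t=\tau$ except with probability $Ce^{-L}$.

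Now choose $T=64C_1L^{3/2}/\rho$ and $C_0=(64C_1)^2$. The hypothesis gives $T^2\le k$. Condition (2) holds, and $\rho^{-1}e^{-T^2/32}\le e^{-L}$. By (1) and (3), except with probability $Ce^{-L}$,
$$p_{\mathbf g}(\tau)\ge e^{-T^2/64}-e^{-T^2/32}\ge e^{-T^2}=\exp(-C_0L^3/\rho^2).\qquad\blacksquare$$

### C. Proof of Lemma 6

If functions converge to $a$ in $L^1(\sigma)$, their averages over $H$ converge to $a(H)$ in $L^1$. We may therefore assume that $a$ is continuous.

Write $H=\mathbf g^\perp$ with $\mathbf g\in\mathbb R^d$ standard Gaussian, and let $\mathbf x$ have law $r^{-d}a\,d\sigma$. For fixed $\mathbf g$, the density of $\mathbf g^T\mathbf x$ at zero is
$$P(\mathbf g)=\frac{b_d}{\|\mathbf g\|}\cdot\frac{a(H)}{r^d},\qquad b_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt d.\tag{4}$$

Take a $1$-net of the sphere with at most $3^d$ points $\mathbf e$. Take a continuous partition of unity $\chi_{\mathbf e}$ subordinate to the caps $\{\mathbf e^T\mathbf x>1/3\}$. The law of $\mathbf x$ is a mixture of measures proportional to $\chi_{\mathbf e}a\,d\sigma$, with weights $w_{\mathbf e}$. Keep the pieces with $w_{\mathbf e}\ge3^{-d}/2$. Their total weight is at least $1/2$, and each has density at most $(6/r)^d$ with respect to $\sigma$.

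On a kept piece, use the central projection
$$\mathbf Z=\mathbf x/(\mathbf e^T\mathbf x)-\mathbf e\in\mathbf e^\perp.$$
Then $\|\mathbf Z\|\le3$. In this chart, $\sigma$ has density
$$\frac{(1+\|\mathbf z\|^2)^{-d/2}}{\mathrm{area}(\mathbb S^{d-1})}\le\frac1{\mathrm{vol}(\mathbb B^{d-1})}.$$
So Lemma 7 applies with $k=d-1$ and $\rho=(r/6)^{d/(d-1)}$. Since $r^2d\ge1$, we have $\rho\ge r/54$, and the hypothesis of Lemma 7 holds when $C_*$ is large.

Decompose $\mathbf g=-\tau\mathbf e+\mathbf g'$ with $\mathbf g'\perp\mathbf e$. Then $|\mathbf g^T\mathbf x|\le|\mathbf g'^T\mathbf Z-\tau|$. Comparing the probabilities of small intervals around zero gives
$$P(\mathbf g)\ge\sum_{\mathbf e\text{ kept}}w_{\mathbf e}P_{\mathbf e}(\mathbf g),$$
where $P_{\mathbf e}(\mathbf g)$ is the density of $\mathbf g'^T\mathbf Z$ at $\tau$ for that piece.

By Lemma 7, each $P_{\mathbf e}(\mathbf g)$ is at least $\exp(-CL^3/r^2)$ except with probability $Ce^{-L}$. By Markov's inequality, the pieces for which this fails have total weight at most $1/4$, except with probability $4Ce^{-L}$. Hence $P(\mathbf g)\ge\frac14\exp(-CL^3/r^2)$ outside that event.

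Finally, $\|\mathbf g\|\ge\sqrt d/2$ except with probability $e^{-cd}$, which is at most $e^{-L}$ when $C_*$ is large. Equation (4) gives the result. $\blacksquare$

### D. Proof of Theorem 5

For bounded $d$ the statement is trivial, because $t\le d$. We assume that $d$ is large.

**Step 1: one hyperplane.** Let $a:\mathbb S^{d-1}\to[0,1]$ have mean $r^d$. Put $Y=d(1-r^2)$ and $Y'=d(1-a(H)^{2/d})$. We claim that for $q\ge1$,
$$\|Y'-Y\|_q\le Cq^4\,\frac{1+Y}{d}.\tag{5}$$
This is trivial if $r=0$. Otherwise let $X=\log(a(H)/r^d)$, so that
$$Y'-Y=dr^2(1-e^{2X/d}).$$
Both $r^2$ and $r^2e^{2X/d}$ are at most one, so $|Y'-Y|\le2|X|$.

If $X\le0$, then $0\le Y'-Y\le\min(2r^2|X|,\,dr^2)$. For every $L\ge1$, it follows that
$$\mathbb P[Y'-Y>2C_*L^3]\le Ce^{-L}.$$
Indeed, this is Lemma 6 when $C_*L^3\le r^2d$, and otherwise the event is empty. In the other direction, $\mathbb Ea(H)=r^d$ gives $\mathbb P[X>u]\le e^{-u}$. Together these tails yield
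$$\|Y'-Y\|_q\le Cq^3,\tag{6}$$
which proves (5) when $Y\ge d/2$.

Suppose $Y<d/2$. Then $\Lambda:=\log(2/r^d)\le1+Y$. Apply (F1) with $f=a/r^d$. Take for $g$ the normalized indicator of the normals to those hyperplanes with $e^X\ge1+u$, and then of those with $e^X\le1-u$. For $0<u\le1$ this gives
$$\mathbb P[\,|e^X-1|\ge u\,]\le4\exp(-cud/\Lambda).$$
On the event $|e^X-1|<1/2$ we have $|Y'-Y|\le4|e^X-1|$, so this event contributes at most $Cq\Lambda/d$ to the norm. By Hölder's inequality and (6), its complement contributes at most
$$Cq^3\exp\big(-cd/(q\Lambda)\big)\le Cq^4\Lambda/d.$$
This proves (5).

**Step 2: all directions.** Generate $V$ from $\kappa$ independent Gaussian vectors, as their span if $\kappa=d$ and as their orthogonal complement otherwise. Resampling one vector gives a subspace $V'$, and $H=V\cap V'$ almost surely has dimension $d-1$. By rotation invariance, $H$ is a uniform hyperplane of $V$ given $V$, and a uniform hyperplane of $V'$ given $V'$. Applying (5) inside both subspaces gives
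$$\|Y(V)-Y(V')\|_q\le Cq^4\,\|1+Y\|_q/d.$$

Each of the $\kappa$ Doob martingale differences of $Y$ is a conditional expectation of such a difference, so it obeys the same bound. By (F3), for $q\ge2$,
$$\|Y-\mathbb EY\|_q\le C_2\,q^{9/2}\omega\,\|1+Y\|_q$$
with $C_2$ absolute. If $C_2q^{9/2}\omega\le1/2$, the triangle inequality gives $\|1+Y\|_q\le2(1+\mathbb EY)$.

Choose $q=(t/(2eC_2))^{2/9}$. The condition just stated holds because $t\omega\le1$. If $q\ge2$, Markov's inequality bounds the required probability by $e^{-q}$. If $q<2$, the theorem is trivial. $\blacksquare$

### E. Proof of Theorem 1(a)

Condition on the order. For a pair $z=(\mathbf x,\text{seed})$, let $U(z)$ be the probability that an independent uniform pair outranks $z$. If $z$ is itself uniform, exchangeability gives $\mathbb EU^k=1/(k+1)$ for all $k$. Thus $U(z)$ is uniform on $[0,1]$.

Since $d\ge2$, the joint law of any two columns is absolutely continuous with respect to $\sigma\otimes\sigma$. Their $U$-values are therefore almost surely distinct, and the sampler returns the column with the smallest one.

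Define $a_u(\mathbf x)=\mathbb P_{\rm seed}[U(\mathbf x,\text{seed})\le u]$. Given $V_j$, the $U$-values in cluster $j$ are independent with distribution function $u\mapsto a_u(V_j)$. Also $\mathbb Ea_u(V)=u$.

Let $Y_u=d(1-a_u(V)^{2/d})$. Since $\mathbb E|a_u(V)-a_{u'}(V)|=|u-u'|$, the mean $\mathbb EY_u$ varies continuously from $d$ to $0$. Write
$$\gamma=y(n_j)-y(n_i),\qquad\Delta=\Delta(n_i,n_j),$$
and assume $\gamma>0$, as otherwise there is nothing to prove. Choose $u$ so that $\mathbb EY_u=y(n_i)+\gamma/2$.

We have $\Delta\le1/\omega$ and $\Delta\,\omega(1+\mathbb EY_u)\le\gamma$. Apply Theorem 5 with $t=\Delta/4$ to $V_i$ and to $V_j$. Except with probability $C\exp(-c\Delta^{2/9})$,
$$a_u(V_i)^{2/d}\le n_i^{-2/d}-\frac\gamma{4d},\qquad a_u(V_j)^{2/d}\ge n_j^{-2/d}+\frac\gamma{4d}.$$
Because $n_i^{-2/d},n_j^{-2/d}\le1$ and $\gamma\le d$, these imply
$$n_ia_u(V_i)\le e^{-\gamma/8},\qquad n_ja_u(V_j)\ge e^{\gamma/16}.$$

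Cluster $i$ can win only if it contains a column with $U\le u$, or cluster $j$ contains none. These events have conditional probabilities at most $e^{-\gamma/8}$ and $\exp(-e^{\gamma/16})$. Since $\gamma\ge\Delta$, the result follows. $\blacksquare$

### F. Proof of Theorem 1(b)

Condition on $\boldsymbol\phi$ and normalize it. The top squared scores of the clusters are then independent. For a cluster of $k$ points, the top squared score has the law of $M_k=BT_k$, where:

- $B\sim\mathrm{Beta}(d/2,(N_1-d)/2)$ is the squared length of the projection of $\boldsymbol\phi$ onto the subspace;
- $T_k$ is the maximum of $k$ independent $\mathrm{Beta}(1/2,(d-1)/2)$ variables, independent of $B$.

Let $n=\min_jn_j$, $n'=\max_jn_j$, $\gamma=y(n')-y(n)$ and $\Delta=\Delta(n,n')$. Put
$$\delta=\sup_v\big(\mathbb P[M_n\le v]-\mathbb P[M_{n'}\le v]\big).$$
Giving cluster $i$ population $n$ and all others population $n'$ can only decrease $p_i$. Raising that one population to $n'$ then changes the probability by at most $\delta$, and makes it $1/s$. So $p_i\ge1/s-\delta$, and symmetrically $p_i\le1/s+\delta$. It remains to prove $\delta\le C\Delta$ when $n<n'$.

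**Case 1: $\omega y(n')\le1/2$.** Then $n'^{-2/d}\ge1/2$, so
$$\gamma\ge2n'^{-2/d}\log(n'/n)\ge\log(n'/n).$$
The best of $n'$ points lies among the first $n$ with probability $n/n'$. Hence $\delta\le1-n/n'\le\gamma\le3\Delta/2$.

**Case 2: $\omega y(n')>1/2$.** The distribution function of $1-T_1$ is
$$G(v)=b_d\int_0^vw^{(d-3)/2}(1-w)^{-1/2}\,dw.$$
Since $b_d\ge1/\pi$, we have $G(v)\ge v^{d/2}/(2d)$. Also $G(\lambda v)\le\lambda^{(d-1)/2}G(v)$ for $0\le\lambda\le1$.

Couple the maxima by setting $S_k=1-T_k=G^{-1}(1-e^{-E/k})$, with $E$ a standard exponential variable. Then
$$S_k\le(2dE/k)^{2/d},\qquad\mathbb ES_n\le4n^{-2/d}.$$
By concavity, $G(S_{n'})\ge(n/n')G(S_n)$. Therefore $S_{n'}\ge(n/n')^{2/(d-1)}S_n\ge(n/n')^{4/d}S_n$, and
$$\mathbb E(T_{n'}-T_n)\le2\big(1-(n/n')^{2/d}\big)\mathbb ES_n\le8\gamma/d.\tag{7}$$

Unless $2dE>\sqrt{n'}$, we also have
$$T_{n'}\ge1-n'^{-1/d}\ge y(n')/(2d).\tag{8}$$
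In the present case $2\log n'\ge y(n')>\sqrt d/2$. So (8) fails with probability at most $\exp(-\sqrt{n'}/(32\log^2n'))\le Cn'^{-3}$. This is at most $C\Delta$, because $\gamma\ge y(n')-y(n'-1)\ge2n'^{-2}$ and $1+\omega y(n')\le2n'$.

The variable $-\log B$ has density proportional to $e^{-td/2}(1-e^{-t})^{(N_1-d)/2-1}$, which is log-concave since $N_1\ge d+2$. Its variance is
$$\sum_{k\ge0}\Big[\frac1{(d/2+k)^2}-\frac1{(N_1/2+k)^2}\Big]\ge\frac2d-\frac2{N_1}\ge\omega^2.$$
By (F4), its density is at most $1/\omega$. Hence, for every $v$,
$$\mathbb P[M_n\le v<M_{n'}\mid E]\le\min\Big\{1,\frac1\omega\log\frac{T_{n'}}{T_n}\Big\}\le\frac{2(T_{n'}-T_n)}{\omega T_{n'}}.$$
Combining this with (7) and (8) gives $\delta\le32\gamma/(\omega y(n'))+C\Delta\le C\Delta$. $\blacksquare$

### G. Proofs of the corollaries

*Corollary 2.* As $n'\to\infty$, the index $\Delta(n,n')$ increases to $dn^{-2/d}/(1+\omega d)$. This limit lies between $n^{-2/d}/(2\omega)$ and $n^{-2/d}/\omega$. Apply the two parts of Theorem 1. $\blacksquare$

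*Corollary 3.* Use the notation of Section III-E, and let $u_0=d^{-K-1}$. Fix $u\in[u_0,1]$. Theorem 5 with $t=d^{1/4}$ gives
$$|Y_u-\mathbb EY_u|\le d^{-1/4}(1+\mathbb EY_u)$$
outside an event of probability $C\exp(-cd^{1/18})=o(u)$.

Since $\mathbb Ea_u(V)=u$, some $V$ outside this event has $a_u(V)\ge u/2$, and hence $Y_u(V)=O(\log d)$. It follows that $\mathbb EY_u=O(\log d)$. So $\log a_u(V)$ varies by only $O(d^{-1/4}\log d)$ outside the event, and there $a_u(V)=(1+o(1))u$.

Take a union bound over the clusters and over a geometric grid of ratio $1+1/d$, and use monotonicity in $u$. With probability $1-o(d^{-K})$, the functions $F_j(u)=a_u(V_j)$ satisfy $|F_j(u)-u|\le\eta u$ for all $j$ and all $u\in[u_0,1]$, where $\eta=o(1)$. Given such subspaces, cluster $i$ wins with probability at most
$$n_i\Big[F_i(u_0)+\int_0^1\big(1-(1-\eta)u\big)^{N_2-1}dF_i(u)\Big]\le n_i\Big[4u_0+\frac{1+\eta}{(1-\eta)N_2}\Big].$$
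The last step uses that the integrand is decreasing and $F_i(u)\le(1+\eta)u+2u_0$. Since $u_0=o(1/N_2)$, the claim follows. $\blacksquare$

*Corollary 4.* Fix $m$ disjoint groups of $\lfloor n_j/m\rfloor$ columns in cluster $j$. If some round selects from cluster $i$, at least one group is still untouched. The best column of cluster $i$ then outranks that entire group in that round's order. Apply Theorem 1(a) to each of the $m^2$ pairs of a round and a group. $\blacksquare$

## References

[1] M. Rahmani and G. K. Atia, "Spatial random sampling: A structure-preserving data sketching tool," arXiv:1705.03566, 2017.

[2] P. Drineas, M. W. Mahoney, and S. Muthukrishnan, "Relative-error CUR matrix decompositions," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

[3] A. Deshpande and L. Rademacher, "Efficient volume sampling for row/column subset selection," in *Proc. FOCS*, 2010.

[4] C. You, C. Li, D. P. Robinson, and R. Vidal, "Self-representation based unsupervised exemplar selection in a union of subspaces," arXiv:2006.04246, 2020.

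[5] A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher, "Min-wise independent permutations," *J. Comput. Syst. Sci.*, vol. 60, 2000.

[6] J. Chen and Q. Zhang, "Distinct sampling on streaming data with near-duplicates," in *Proc. PODS*, 2018.

[7] R. Raz, "Exponential separation of quantum and classical communication complexity," in *Proc. STOC*, 1999.

[8] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," in *Proc. STOC*, 2011.

[9] P. Frankl and V. Rödl, "Forbidden intersections," *Trans. Amer. Math. Soc.*, vol. 300, 1987.

[10] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, vol. 40, 2012.

[11] B. Ya. Levin, *Distribution of Zeros of Entire Functions*. Amer. Math. Soc., 1964.

[12] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, vol. 22, 2009.

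[13] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, 2007.

[14] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, 1968.

[15] M. Talagrand, "Self-averaging and the space of interactions in neural networks," *Random Struct. Algorithms*, vol. 14, 1999.
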